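# Three Projections in a CAT(0) Extension Realize Every Strict Contraction on a Bounded Subset of a Hilbert Space

Claude

*Autonomous unpublished manuscript*

**Abstract**

For the subdifferential of a convex function, one step of the Mann-Halpern or Halpern-Mann proximal point algorithm is a product of three proximal mappings. We ask whether this structure survives for a general monotone operator. We prove that every Hilbert space $H$ lies isometrically in a Hadamard space in which every strict contraction from a bounded subset of $H$ into $H$ is exactly a product of three metric projections. This covers, on bounded sets, both hybrid steps for every maximal monotone operator on $H$ and every positive anchor weight. Examples show that two proximal mappings do not always suffice, that no fixed number suffices if the larger space is a Hilbert space, and that the anchor cannot be omitted. We also prove that, in an arbitrary Hadamard space, every finite product of proximal mappings can be approximated uniformly on a bounded set by a product of three projections in a larger Hadamard space.

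**Mathematics Subject Classification (2020):** 47H09; 47H05; 53C23

**Keywords:** Monotone operators; Mann-Halpern type; Halpern-Mann type; Proximal mappings; Cyclic projections; Hadamard space

## 1 Introduction

A geodesic in a metric space $(X,d)$ is an isometric image of a compact interval. Suppose that any two points of $X$ are joined by a geodesic. Then $X$ is called a CAT(0) space if
$$d^2(z,m)\leqslant \tfrac12 d^2(z,x)+\tfrac12 d^2(z,y)-\tfrac14 d^2(x,y)$$
whenever $m$ is a midpoint of $x$ and $y$, and a Hadamard space if it is also complete. Geodesics in such a space are unique, and $(1-t)x\oplus ty$ denotes the point of $[x,y]$ at distance $td(x,y)$ from $x$. The Cauchy-Schwarz inequality for the quasi-linearization of Berg and Nikolaev [5] reads
$$d^2(x,w)+d^2(y,z)\leqslant d^2(x,z)+d^2(y,w)+2d(x,y)d(z,w). \tag{1.1}$$

Ranjbar and Khatibzadeh [11] studied Mann-type and Halpern-type proximal point algorithms for monotone operators in Hadamard spaces. Zhang and Wu [12] combined the two types, in both orders, for the subdifferential of a convex function $f$. Each of their two hybrid steps is a product of the three mappings
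$$J_\lambda,\qquad x\mapsto \alpha x\oplus(1-\alpha)J_\lambda x,\qquad x\mapsto\beta u\oplus(1-\beta)x,$$
where $J_\lambda$ is the resolvent. For $\alpha,\beta\in(0,1)$ these are the proximal mappings of the convex functions
$$\lambda f,\qquad (1-\alpha)\inf_z\Big\{\lambda f(z)+\frac{d^2(\cdot,z)}{2\alpha}\Big\},\qquad \frac{\beta\, d^2(\cdot,u)}{2(1-\beta)}.$$
The resolvent of a general monotone operator, such as a quarter turn of the plane, is not a proximal mapping. Is a hybrid step for such an operator nevertheless a product of three proximal mappings, if the intermediate points may lie in a larger Hadamard space?

Two lines of earlier work are close to this question. In linear spaces, Murari, Furuya and Schönlieb [10] represent 1-Lipschitz interpolants through a reflected proximal mapping in a larger space. They also report [10, Section 5.3.3] a construction of Goujon that approximately interpolates finite 1-Lipschitz data by products of proximal mappings in a larger space.

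In Hadamard spaces, Lytchak and Petrunin [8] found products of three projections that reverse a segment or rotate a disc. Hence Bauschke's theorem [4] on the asymptotic regularity of products of projections fails there. The mappings realized in these examples are isometries.

We answer the question affirmatively on bounded subsets of Hilbert spaces. In fact three projections realize every strict contraction on such a set exactly, with no assumption of smoothness or finite dimension (Theorems 3.1 and 3.2). For an arbitrary Hadamard space we prove an approximate statement: on bounded sets, any finite number of proximal steps can be compressed into three projections (Theorem 3.3). We do not claim exact realization in that generality. Theorems 3.4 and 3.5 show that the third factor, the curvature and the anchor are all needed.

The idea of closing a cycle of projections around a cone point with an isometric twist comes from [8]. Turning a configuration into its nonexpansive image in a doubled space goes back to Alexander [1]. The additional device here is a chain of convex gates. They refract a shortest path so that a single projection performs a prescribed nonlinear mapping.

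## 2 Preliminary

**Definition 2.1.** Let $X$ be a Hadamard space. The *proximal mapping* of a proper, convex and lower semi-continuous function $f$ on $X$ is
$$\operatorname{Prox}_f x=\underset{y\in X}{\operatorname{argmin}}\{f(y)+\tfrac12d^2(x,y)\}.$$
The *projection* $P_C$ onto a nonempty closed convex set $C$ is the proximal mapping of its indicator function. An *extension* of $X$ is a Hadamard space containing $X$ isometrically. A *strict contraction* is a mapping with Lipschitz constant less than $1$.

Note that $X$ is closed and convex in each of its extensions. All Hilbert spaces are real, and products carry the $\ell^2$ metric.

**Lemma 2.2.** [2, 9] *In a Hadamard space, proximal mappings are nonexpansive and the distance to a closed convex set is a convex function. If $y=\operatorname{Prox}_f x$, then for every $z$,*
$$2f(y)+d^2(x,y)+d^2(y,z)\leqslant 2f(z)+d^2(x,z). \tag{2.1}$$
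*In particular,*
$$d^2(x,P_Cx)+d^2(P_Cx,z)\leqslant d^2(x,z)\qquad(z\in C). \tag{2.2}$$
*In a Hilbert space, a proximal mapping $J$ is the gradient of a $C^1$ function and satisfies*
$$\|Jx-Jy\|^2+\|(x-Jx)-(y-Jy)\|^2\leqslant\|x-y\|^2.$$

**Lemma 2.3.** (Reshetnyak; see [6, II.11.1 and II.11.3]) *Let a family of Hadamard spaces be glued along isometric copies of one nonempty closed convex set $G$. The result is a Hadamard space containing each member isometrically. For $x,y$ in different members,*
$$d(x,y)=\min_{g\in G}\{d(x,g)+d(g,y)\}.$$

Completeness holds also for infinite families, since a Cauchy sequence that does not eventually stay in one member approaches $G$.

**Definition 2.4.** Let $M$ be a Hadamard space with a base point $o$, and write $|m|=d(m,o)$. Let $\iota$ be an isometry of $M$ onto itself fixing $o$. Let $D_1,\dots,D_n\subset M$ be closed convex sets containing $o$, and let $\theta_1,\dots,\theta_n>0$ satisfy
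$$2\pi/3\leqslant\theta_1+\dots+\theta_n\leqslant5\pi/6. \tag{2.3}$$
Put $D_0=M$ and $\theta_0=\theta_{n+1}=5\pi/6$. For $0\leqslant k\leqslant n+1$, take unit vectors $e,e'\in\mathbb R^2$ at angle $\theta_k$ and set
$$V_k=\{(ae+a'e',m):\ a,a'\geqslant0,\ 8|m|\leqslant a+a'\}.$$
This is a closed convex subset of $\mathbb R^2\times M$. Its left face ($a'=0$) and its right face ($a=0$) are copies of $\{(s,m)\in\mathbb R\times M: 8|m|\leqslant s\}$.

For $0\leqslant k\leqslant n$, glue the right face of $V_k$ to the left face of $V_{k+1}$ by the identity, but only along the *gate*
$$G_k=\{(s,m):8|m|\leqslant s,\ m\in D_k\}.$$
Glue the whole right face of $V_{n+1}$ to the left face of $V_0$ by $(s,m)\mapsto(s,\iota m)$. The resulting length space $Q$ is the *ring* of these data. All its pieces share the *apex* $(0,o)$.

**Lemma 2.5.** *The ring $Q$ is a Hadamard space. It contains isometrically $V_0$, $V_{n+1}$ and the glued chain $W=V_1\cup\dots\cup V_n$.*

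*Proof.* The total angle of the ring is at least $7\pi/3$, and $7\pi/6>\sqrt5\pi/2$. Hence we can cut $Q$ over two planar rays, each interior to a piece, into two halves of angle at least $\sqrt5\pi/2$. Each half is a linear chain of Hadamard spaces glued along closed convex sets, so it is a Hadamard space by Lemma 2.3. Let $F',F''$ be the two cuts. They are closed convex sets meeting only at the apex.

Consider one half. For a point $z=(b,m)$ of it, put $r(z)=(|b|^2+|m|^2)^{1/2}$. Away from the apex, let $\varphi(z)$ be the polar angle of $b$, accumulated from $F'$. Since
$$|ae+a'e'|\geqslant(a+a')\cos(5\pi/12)\geqslant(a+a')/4,$$
we have $|m|\leqslant|b|/2$, and so $\frac45r^2\leqslant|b|^2$. Along a unit speed geodesic within a piece, almost everywhere,
$$\dot r^2+\tfrac45r^2\dot\varphi^2\leqslant\Big(\frac{d|b|}{dt}\Big)^2+\Big(\frac{d|m|}{dt}\Big)^2+|b|^2\dot\varphi^2\leqslant1 .$$
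Thus the mapping
$$z\mapsto r(z)\exp\big(i\min\{2\varphi(z)/\sqrt5,\ \pi\}\big)\in\mathbb C$$
is nonexpansive on each piece, and hence on the half. It follows that $d(z',z'')\geqslant r(z')+r(z'')$ for $z'\in F'$ and $z''\in F''$. The path through the apex has exactly this length.

Therefore $F'\cup F''$ is closed and convex in both halves, and both induce the same metric on it. By Lemma 2.3, $Q$ is a Hadamard space containing the halves isometrically. Each of $V_0$, $V_{n+1}$, $W$ has angle at most $5\pi/6$, so it is a subchain of one half for a suitable choice of the cuts. This proves the last assertion. □

The next lemma reduces a cycle of three projections to a shortest path problem.

**Lemma 2.6.** *Take data as in Definition 2.4. Let $K$ be a nonempty closed convex subset of a Hadamard space $X$, identified isometrically with a subset of $M$. Let $E\subset M$ and $E'\subset D_n$ be nonempty closed convex sets. Suppose that $r_0,r_n\geqslant8|m|$ for all $m\in K\cup E\cup E'$.*

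*For $x\in K$, fix $s_0=r_0$, $s_n=r_n$ and $p_0=P_Ex$, and consider*
$$\mathcal L=\sum_{k=1}^n\big(s_{k-1}^2+s_k^2-2s_{k-1}s_k\cos\theta_k+d^2(p_{k-1},p_k)\big)^{1/2} \tag{2.4}$$
*subject to $(s_k,p_k)\in G_k$ for $1\leqslant k<n$ and $p_n\in E'$.*

*Then $\mathcal L$ attains its minimum. Moreover, there are an extension $Z$ of $X$ and closed convex sets $C,D\subset Z$, independent of $x$, such that every minimizer satisfies*
$$P_XP_DP_Cx=P_K(\iota p_n),$$
*where $P_K$ is taken in $M$.*

*Proof.* Place $K$ as $\{r_0\}\times K$ in the left face of $V_0$, and glue $X$ to $Q$ along it. This gives an extension $Z$ of $X$. By Lemma 2.3, $P_X$ agrees on $Q$ with the projection onto $\{r_0\}\times K$. Let $C=\{r_0\}\times E\subset G_0$ and $D=\{r_n\}\times E'\subset G_n$. By Lemma 2.5, the three projections can be computed in $V_0$, $W$ and $V_{n+1}$, respectively.

In $V_0$, the squared distance from $x$ to $(r_0,p)\in C$ is a constant plus $d^2(x,p)$. Hence $P_Cx=(r_0,p_0)$.

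In $W$, a geodesic from $(r_0,p_0)$ to a point of $D$ passes through the gates in order, and (2.4) is the length of a broken geodesic through them. Hence the minimum is attained, it equals the distance to $D$, and $P_D(r_0,p_0)=(r_n,p_n)$ for every minimizer.

In $V_{n+1}$, the squared distance from $(r_n,p_n)$ to $y\in K$ is a constant plus $d^2(p_n,\iota^{-1}y)$. It is least for $y=P_K(\iota p_n)$. □

We shall need one explicit broken line that satisfies the optimality conditions for (2.4). We regard $\mathbb C$ as the Euclidean plane.

**Lemma 2.7.** *Let $0<\ell_0<1$. There exist $n\geqslant2$, angles $\theta_1,\dots,\theta_n>0$ satisfying (2.3), and numbers $r_k\geqslant16$ and $c_k\in(0,1]$ for $0\leqslant k\leqslant n$, with $c_0=1$ and $c_n>\ell_0$, such that the following holds. Put $\delta=\pi/(2n)$, $w_k=c_ke^{ik\delta}$, $v_{n+1}=0$ and, for $1\leqslant k\leqslant n$,*
$$\tau_k=\big(r_{k-1}^2+r_k^2-2r_{k-1}r_k\cos\theta_k+|w_k-w_{k-1}|^2\big)^{1/2},\qquad v_k=\frac{w_k-w_{k-1}}{\tau_k}.$$
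*Then*

(1) *$v_k-v_{k+1}$ is a positive multiple of $ie^{ik\delta}$ for $1\leqslant k\leqslant n$;*

(2) *$\dfrac{r_k-r_{k-1}\cos\theta_k}{\tau_k}+\dfrac{r_k-r_{k+1}\cos\theta_{k+1}}{\tau_{k+1}}=0$ for $1\leqslant k<n$.*

*Proof.* Fix $n\geqslant 2$ with $\cos^n(\pi/(2n))>\ell_0$. We first construct $v_k,\tau_k,w_k$, and then fit $r_k,\theta_k$ to them. For small $\varepsilon>0$, put
$$v_k=i\sum_{j=k}^n\varepsilon^je^{ij\delta},$$
so that (1) holds. Starting from $c_0=1$, define
$$\tau_k=\frac{c_{k-1}\sin\delta}{\sum_{j=k}^n\varepsilon^j\cos((j-k)\delta)},\qquad c_k=c_{k-1}\cos\delta-\tau_k\sum_{j=k}^n\varepsilon^j\sin((j-k)\delta).$$
These formulas say exactly that $w_k=w_{k-1}+\tau_kv_k$. By induction, as $\varepsilon\to0$,
$$c_k\to\cos^k\delta,\qquad \varepsilon^k\tau_k\to\cos^{k-1}\delta\,\sin\delta>0,\qquad v_k\to0 .$$

Now set $h=\frac14(\tau_1+\dots+\tau_n)$ and
$$t_k=-2h+\sum_{j=1}^k\tau_j,\qquad r_k=(h^2+t_k^2-c_k^2)^{1/2},\qquad l_k=\tau_k(1-|v_k|^2)^{1/2}.$$
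As $\varepsilon\to0$, we have $h\to\infty$ and $r_k/h\to\sqrt5$. For $k<n$ we have $l_k/h\to0$ and $t_k/h\to-2$, while $l_n/h\to4$ and $t_n=2h$. Expanding the squares gives
$$\begin{aligned}r_k^2+l_k^2-r_{k-1}^2&=2\tau_k\big(t_k-\langle w_k,v_k\rangle\big),\\ r_{k-1}^2+l_k^2-r_k^2&=-2\tau_k\big(t_{k-1}-\langle w_{k-1},v_k\rangle\big).\end{aligned} \tag{2.5}$$
By the first identity, $(r_k^2+l_k^2-r_{k-1}^2)/(2r_kl_k)$ tends to $\pm2/\sqrt5\in(-1,1)$. So for small $\varepsilon$ there is a nondegenerate triangle with sides $r_{k-1},r_k,l_k$. Let $\theta_k$ be its angle opposite to $l_k$. Then $\tau_k$ has the form stated in the lemma.

The law of cosines gives $\theta_k\to0$ for $k<n$ and $\cos\theta_n\to-3/5$. Since $2\pi/3<\arccos(-3/5)<5\pi/6$, condition (2.3) holds for small $\varepsilon$, as do the bounds on $r_k$ and $c_k$.

Finally, by the law of cosines and (2.5), the left side of (2) equals
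$$\frac{t_k-\langle w_k,v_k\rangle}{r_k}-\frac{t_k-\langle w_k,v_{k+1}\rangle}{r_k}=\frac{\langle w_k,v_{k+1}-v_k\rangle}{r_k}.$$
This vanishes by (1). □

## 3 Main Results

**Theorem 3.1.** *Every Hilbert space $H$ has an extension $Z$ with the following property. For every nonempty bounded set $B\subset H$ and every strict contraction $T:B\to H$, there are closed convex sets $C,D\subset Z$ such that*
$$Tx=P_HP_DP_Cx\qquad\text{for all }x\in B .$$

*Proof.* It suffices to construct an extension for each pair $(B,T)$, because Lemma 2.3 allows us to glue all these extensions along $H$.

Let $L<1$ be a Lipschitz constant of $T$. Apply Lemma 2.7 with some $\ell_0\in(L,1)$ and put $\ell=c_n$. Choose $\rho\in(0,\ell)$ with
$$L(1+\rho^2)\leqslant\sqrt{\ell^2-\rho^2}. \tag{3.1}$$
The assertion is invariant under rescaling. So we may assume that $B\cup T(B)$ lies in the ball $K=\{x\in H:\|x\|\leqslant\rho\}$.

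*Step 1: lifting to a sphere.* For $x\in B$, put $R_x=\sqrt{1+\|x\|^2}$ and define unit vectors of $\widehat H=H\times\mathbb R$ by
$$\xi_x=\frac{(x,1)}{R_x},\qquad \eta_x=\frac{\big(Tx,\sqrt{\ell^2-\|Tx\|^2}\big)}{\ell}.$$
For $x,y\in B$ we have
$$\|x-y\|^2=(R_x-R_y)^2+R_xR_y\|\xi_x-\xi_y\|^2\leqslant\frac{\rho^2}{1+\rho^2}\|x-y\|^2+(1+\rho^2)\|\xi_x-\xi_y\|^2 .$$
Hence $\|x-y\|\leqslant(1+\rho^2)\|\xi_x-\xi_y\|$. The mapping $z\mapsto(z,\sqrt{\ell^2-\|z\|^2})/\ell$ has derivative of norm at most $(\ell^2-\rho^2)^{-1/2}$ on $K$. So (3.1) gives $\|\eta_x-\eta_y\|\leqslant\|\xi_x-\xi_y\|$, that is,
$$\langle\eta_x,\eta_y\rangle\geqslant\langle\xi_x,\xi_y\rangle. \tag{3.2}$$

*Step 2: the gates.* Let $M=\widehat H\times\widehat H$, $o=0$ and $\iota(p,q)=(q,p)$. For $x\in B$, define a real linear isometry $I_x:\mathbb C\to M$ by $I_x(a+ib)=(a\xi_x,b\eta_x)$. For $1\leqslant k\leqslant n$, put
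$$\nu_k(x)=I_x(ie^{ik\delta}),\qquad D_k=\{m\in M:\langle\nu_k(y),m\rangle\geqslant0\text{ for all }y\in B\}.$$
Each $D_k$ is closed and convex and contains $0$. By (3.2),
$$\langle\nu_k(y),I_xw_k\rangle=c_k\sin(k\delta)\cos(k\delta)\big(\langle\eta_x,\eta_y\rangle-\langle\xi_x,\xi_y\rangle\big)\geqslant0,$$
with equality for $y=x$. Thus $I_xw_k\in D_k$, and
$$\langle\nu_k(x),p-I_xw_k\rangle\geqslant0\qquad(p\in D_k). \tag{3.3}$$

Embed $K$ in $M$ by $x\mapsto((x,1),0)$, and let
$$E=\{(p,0):\|p\|\leqslant1\},\qquad E'=\{(0,q):\|q\|\leqslant1\}.$$
Since $\nu_n(y)=(-\xi_y,0)$, we have $E'\subset D_n$. All points of $K\cup E\cup E'$ have norm at most $2$, and $r_k\geqslant16$. So Lemma 2.6 applies with the angles and radii of Lemma 2.7.

*Step 3: the shortest path.* Fix $x\in B$. Then $p_0=P_Ex=(\xi_x,0)=I_xw_0$. The choice $s_k=r_k$, $p_k=I_xw_k$ is admissible in (2.4), and we claim that it is a minimizer.

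The function $\mathcal L$ is a sum of norms of affine mappings, so it is convex. At the chosen point its $k$-th term equals $\tau_k>0$, so $\mathcal L$ is differentiable there. Its derivative in $s_k$, for $1\leqslant k<n$, vanishes by Lemma 2.7(2). Its gradient in $p_k$, for $1\leqslant k\leqslant n$, is $I_x(v_k-v_{k+1})$, which is a positive multiple of $\nu_k(x)$ by Lemma 2.7(1). By (3.3), the derivative of $\mathcal L$ towards any admissible point is nonnegative. This proves the claim.

Since $w_n=i\ell$, we obtain
$$\iota p_n=(\ell\eta_x,0)=\Big(\big(Tx,\sqrt{\ell^2-\|Tx\|^2}\big),0\Big).$$
The nearest point of the embedded ball $K$ is $((Tx,1),0)$. By Lemma 2.6, $P_HP_DP_Cx=Tx$. □

A nonexpansive mapping $T:B\to H$ is the uniform limit of the strict contractions $(1-\varepsilon)T$. Consequently, a mapping $B\to H$ is a uniform limit of products $P_HP_DP_C$ if and only if it is nonexpansive.

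We now return to the algorithms of [12]. In both of them we write $\beta_n$ for the weight of the anchor $u$.

**Theorem 3.2.** *Let $H$ be a Hilbert space and let $Z$ be the extension in Theorem 3.1. Let $A$ be a maximal monotone operator on $H$, and put $J_\lambda=(I+\lambda A)^{-1}$. Suppose that $u\in H$, $\lambda_n>0$, $\alpha_n\in[0,1]$ and $\beta_n\in(0,1]$. Let $(x_n)$ be generated by the Mann-Halpern algorithm*
$$\begin{cases}y_n=\alpha_nx_n+(1-\alpha_n)J_{\lambda_n}x_n,\\ x_{n+1}=\beta_nu+(1-\beta_n)J_{\lambda_n}y_n,\end{cases} \tag{3.4}$$
*or by the Halpern-Mann algorithm*
$$\begin{cases}y_n=\beta_nu+(1-\beta_n)J_{\lambda_n}x_n,\\ x_{n+1}=\alpha_ny_n+(1-\alpha_n)J_{\lambda_n}y_n.\end{cases} \tag{3.5}$$
*Then for every nonempty bounded set $B\subset H$ there are closed convex sets $C_n,D_n\subset Z$ such that, simultaneously for all $x_0\in B$,*
$$x_{n+1}=P_HP_{D_n}P_{C_n}x_n\qquad(n\geqslant0).$$

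*Proof.* Resolvents are nonexpansive, so the mapping $S_n:x_n\mapsto x_{n+1}$ is $(1-\beta_n)$-Lipschitz. The sets $B_0=B$ and $B_{n+1}=S_n(B_n)$ are bounded. Apply Theorem 3.1 to $S_n$ on $B_n$. □

The next theorem holds in every Hadamard space. It applies in particular to any finite number of steps of either hybrid algorithm for a subdifferential.

**Theorem 3.3.** *Let $X$ be a Hadamard space, $S$ a finite product of proximal mappings of $X$, $B\subset X$ a nonempty bounded set, and $\varepsilon>0$. Then there are an extension $Z$ of $X$ and closed convex sets $C,D\subset Z$ such that*
$$d(P_XP_DP_Cx,Sx)\leqslant\varepsilon\qquad\text{for all }x\in B.$$

*Proof. Step 1: reduction to projections with a common fixed point.* We identify a space $Y$ with $Y\times\{0\}\subset Y\times\mathbb R$. For $J=\operatorname{Prox}_f$ and $t>0$, put
$$F=\{(y,h)\in X\times\mathbb R:h\geqslant tf(y)+1/t\}.$$
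Let $(y,h)=P_F(x,0)$. Then $h^2\geqslant 2h/t-t^{-2}\geqslant t^{-2}+2f(y)$. Comparison with the point $(Jx,tf(Jx)+1/t)\in F$ gives
$$d^2(x,y)+2f(y)\leqslant d^2(x,Jx)+2f(Jx)+t^2f(Jx)^2.$$
Hence $d(y,Jx)\leqslant t|f(Jx)|$ by (2.1). Inequality (2.1) also gives $f(Jx)\leqslant f(Jx')+\frac12d^2(x,Jx')$ for all $x,x'$, so $f\circ J$ is bounded on bounded sets. Thus $P_XP_F\to J$ uniformly on bounded subsets of $X$ as $t\to0$.

Next, let $F$ be any nonempty closed convex subset of $Y=X\times\mathbb R$, and put
$$F^t=\{(y,h)\in Y\times\mathbb R:d(y,F)\leqslant th\}.$$
For $x\in Y$ and $(y,h)\in F^t$ we have $d(x,F)\leqslant d(x,y)+th$. Therefore $d^2(x,F)\leqslant(1+t^2)d^2(x,F^t)$. Since $P_Fx\in F^t$, inequality (2.2) yields
$$d(P_{F^t}x,P_Fx)\leqslant t\,d(x,F).$$
Any finitely many sets of the form $F^t$ contain a common point $(y,h)$ with $h$ large.

All these mappings are nonexpansive, so errors at most add under composition. We obtain closed convex sets $D_1,\dots,D_n$ in $M=X\times\mathbb R^2$, with a common point $o$, such that
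$$d(P_{D_n}\cdots P_{D_1}x,Sx)\leqslant\varepsilon/2\qquad(x\in B). \tag{3.6}$$

*Step 2: the ring.* Let $K\subset X$ be a closed ball containing $B\cup S(B)$. Let $E\subset M$ be a closed ball about $o$, of radius $\rho$, containing $K$. Put $E'=E\cap D_n$, let $\iota$ be the identity, and choose $\kappa>0$ with $3n\rho\sqrt\kappa\leqslant\varepsilon/2$.

Take a planar isosceles triangle with legs of length $1$ and apex angle $3\pi/4$. Divide its base into consecutive segments of lengths $\mu_1,\dots,\mu_n$ with $\mu_k/\mu_{k+1}=\kappa$. Let $\theta_k$ be the angles that they subtend at the apex. Apply Lemma 2.6 with $r_0=r_n=R$, where $R$ is large.

For $x\in B$ we have $p_0=x$. Let $(s_k,p_k)$ minimize (2.4). Replacing every $p_k$ by $P_Ep_k\in[o,p_k]$ preserves the constraints and does not increase $\mathcal L$. So we may assume that all $p_k$ lie in $E$. Put
$$l_k=(s_{k-1}^2+s_k^2-2s_{k-1}s_k\cos\theta_k)^{1/2}.$$
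Compare with the path that follows the base of the dilated triangle and has $p_1=\dots=p_n=o$. This gives $\sum l_k\leqslant R\sum\mu_k+\rho$. After division by $R$, the planar part of the minimizer is therefore a broken line joining the ends of the base, of length at most $\sum\mu_k+\rho/R$. Its vertices lie on the rays through the division points, so they tend to those points as $R\to\infty$. Thus, uniformly in $x\in B$,
$$l_k/R\to\mu_k,\qquad s_k\to\infty .$$
Fix $R$ so large that all $s_k\geqslant8\rho$, and $(l_k+2\rho)/l_{k+1}\leqslant2\kappa$ for $k<n$.

*Step 3: the error.* Let $q=P_{D_k}p_{k-1}$. Since $o\in D_k$, we have $q\in E$, so replacing $p_k$ by $q$ is admissible. By (2.2), this lowers the $k$-th term of $\mathcal L$ by at least $d^2(p_k,q)/(2(l_k+2\rho))$. If $k<n$, it raises the next term by at most $2\rho^2/l_{k+1}$. Minimality gives
$$d^2(p_k,P_{D_k}p_{k-1})\leqslant8\rho^2\kappa\quad(k<n),\qquad p_n=P_{D_n}p_{n-1}.$$
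Together with (3.6), this yields $d(p_n,Sx)\leqslant3n\rho\sqrt\kappa+\varepsilon/2\leqslant\varepsilon$. Since $P_K$ is nonexpansive and fixes $Sx$, Lemma 2.6 finishes the proof. □

We turn to sharpness. Part (1) of the next theorem uses the usual energy estimate for alternating minimization; see Banert [3] for Hadamard spaces. Part (2) is a nonlinear analogue of the sector estimates for products of orthogonal projections in [7].

**Theorem 3.4.** *Let $H=\mathbb C$, $Ax=ix$ and $u=0$. Let $S$ be one step of (3.4) or (3.5) with parameters $0<\lambda\leqslant1/10$, $\beta=\lambda^2$ and any $\alpha\in[0,1]$. Suppose that $S$ agrees on the closed unit disc with a product of $N$ proximal mappings of an extension $Z$ of $H$. Then*

(1) *$N\geqslant3$;*

(2) *if $Z$ is a Hilbert space, $N\geqslant1+\dfrac1{4\lambda}$.*

*Proof.* For both algorithms $Sx=\zeta x$, where $\zeta=(1-\lambda^2)(1+i\alpha\lambda)/(1+i\lambda)^2$. Direct computation gives
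$$0<1-|\zeta|^2\leqslant4\lambda^2,\qquad|\operatorname{Im}\zeta|\geqslant\frac{\lambda(1-\lambda^2)}{(1+\lambda^2)^2}\geqslant\frac\lambda2 . \tag{3.7}$$

(1) The identity is a proximal mapping, so it suffices to exclude $S=\operatorname{Prox}_g\operatorname{Prox}_f$ on the disc. Put $\Phi(a,b)=2g(a)+2f(b)+d^2(a,b)$. Let $y=\operatorname{Prox}_fx$ and $x'=\operatorname{Prox}_gy$. By (1.1),
$$d^2(x,b)+d^2(y,a)\leqslant d^2(x,a)+d^2(y,b)+d^2(x,y)+d^2(a,b).$$
Adding (2.1) for $f$ at $b$ and for $g$ at $a$, we therefore get
$$\Phi(x',y)+d^2(x',a)\leqslant\Phi(a,b)+d^2(x,a)\qquad(a,b\in Z). \tag{3.8}$$

Let $q=\operatorname{Prox}_f0$, $x_j=\zeta^j$ and $y_j=\operatorname{Prox}_fx_j$. Taking $x=0$ in (3.8) shows that $(0,q)$ minimizes $\Phi$. Taking $x=x_0$ and $(a,b)=(0,q)$ gives
$$\Phi(x_1,y_0)-\Phi(0,q)\leqslant1-|\zeta|^2 .$$
Taking $x=a=x_j$ and $b=y_{j-1}$ gives, for $j\geqslant1$,
$$d^2(x_j,x_{j+1})\leqslant\Phi(x_j,y_{j-1})-\Phi(x_{j+1},y_j).$$
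Summation yields $\sum_{j\geqslant1}|\zeta|^{2j}|1-\zeta|^2\leqslant1-|\zeta|^2$, that is, $|\zeta||1-\zeta|\leqslant1-|\zeta|^2$. But (3.7) gives $|\zeta||1-\zeta|>0.4\lambda\geqslant4\lambda^2\geqslant 1-|\zeta|^2$, a contradiction.

(2) An isometric embedding between Hilbert spaces is affine, so we may regard $\mathbb C$ as a linear subspace of $Z$. Let $z_0(t)=e^{it}$, and let $z_k$ be the image of this loop under the first $k$ factors. Put $a_k=z_k-z_{k-1}$. For Lipschitz loops $a,b$, define
$$\omega(a,b)=\frac1{2\pi}\int_0^{2\pi}\langle a,\dot b\rangle\,dt .$$
Wirtinger's inequality gives $|\omega(a,b)|\leqslant\|\dot a\|_2\|\dot b\|_2$, with normalized $L^2$ norms. Clearly $\omega(a,a)=0$. Each factor is a gradient, so $\omega(z_k,z_{k-1})=0$, and hence $\omega(a_k,z_{k-1})=0$. It follows that
$$\operatorname{Im}\zeta=\omega(z_N,z_0)=\sum_k\omega(a_k,z_0-z_{k-1})=-\sum_{j<k}\omega(a_k,a_j).$$
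By Lemma 2.2, $\|\dot a_k\|_2^2\leqslant\|\dot z_{k-1}\|_2^2-\|\dot z_k\|_2^2$. Consequently
$$|\operatorname{Im}\zeta|\leqslant\frac{N-1}2\sum_k\|\dot a_k\|_2^2\leqslant\frac{N-1}2\,(1-|\zeta|^2),$$
and (3.7) gives the assertion. □

Without the anchor, no number of projections suffices in general, even for a subdifferential. The same is true of the third algorithm of [12], which is of Ishikawa type.

**Theorem 3.5.** *Let $H=\mathbb R$, $A=\partial|\cdot|$, $\lambda>0$ and $\alpha\in[0,1]$. Let $S$ be one step of (3.4) or (3.5) with $\beta=0$, or the Ishikawa step*
$$Sx=\gamma x+(1-\gamma)J_\lambda\big(\alpha x+(1-\alpha)J_\lambda x\big),\qquad 0\leqslant\gamma<1 .$$
*Then in no extension of $\mathbb R$ does $S$ agree on $[-3\lambda,3\lambda]$ with a finite product of projections.*

*Proof.* In each case there is $c>0$ such that $Sx=x-c$ for $x\geqslant2\lambda$ and $Sx=x+c$ for $x\leqslant-2\lambda$. So $S$ preserves the distance within each of the pairs $\{-3\lambda,-2\lambda\}$ and $\{2\lambda,3\lambda\}$, but it is not an isometry on $[-3\lambda,3\lambda]$.

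Let $P=P_C$ be a projection in a Hadamard space. Adding (2.2) for $(x,Py)$ and for $(y,Px)$, and using (1.1), we obtain
$$d^2(Px,Py)+\big(d(x,C)-d(y,C)\big)^2\leqslant d^2(x,y). \tag{3.9}$$
Let $\sigma$ be a unit speed geodesic defined on $[-3\lambda,3\lambda]$, and suppose that $P\sigma$ preserves the distance within both pairs. By (3.9), the convex function $t\mapsto d(\sigma(t),C)$ takes equal values at $-3\lambda,-2\lambda$, and equal values at $2\lambda,3\lambda$. Hence it is constant.

It follows that $\sigma(t)$ is the point of the geodesic nearest to $P\sigma(t)$. Both $P$ and the projection onto the geodesic are nonexpansive, so $P\sigma$ is again a unit speed geodesic.

If $S$ were a product of projections, each successive factor would preserve the two distances, since none can increase them. By induction $S$ would be an isometry on $[-3\lambda,3\lambda]$, a contradiction. □

**Remark 3.6.** Boundedness cannot be dropped from Theorem 3.1. Suppose that $x\mapsto-Lx$, with $0<L<1$, is a product of three projections on all of $\mathbb R$. Let $x=x_0,x_1,x_2,x_3$ be the successive images. Applying (2.2) with one fixed point of each set gives, as $|x|\to\infty$,
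$$d^2(x_{k-1},x_k)\leqslant d^2(x_{k-1},0)-d^2(x_k,0)+O(|x|).$$
Summing, we get $(1+L)^2x^2\leqslant3(1-L^2)x^2+O(|x|)$. This forces $L\leqslant1/2$.
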